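# A Short Proof That SELU Networks Are Self-Normalizing

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with scaled exponential linear units (SELUs) keep their activations near zero mean and unit variance without normalization layers. This property rests on a theorem of Klambauer, Unterthiner, Mayr, and Hochreiter: the mapping of mean and variance between layers has a stable and attracting fixed point, even if the weights are only approximately normalized. However, their proof needs a long sequence of derivative estimates and a computer evaluation on a four-dimensional grid. We give a short proof of the whole theorem, with the same domain and the same bounds on the fixed point. When distances are measured in mean and *standard deviation*, contraction follows from the Cauchy–Schwarz inequality and $xe^{-x}\le 1/e$. The heat equation then reduces the invariance of the domain to two Gaussian inputs. The proof uses no Jacobian and no grid, and its arithmetic can be checked by hand.

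## Introduction

Deep networks are hard to train if their activations drift or change scale from layer to layer. Self-normalizing neural networks (SNNs) address this problem through the activation function [5]. The central result on SNNs, Theorem 1 of [5], says that the mean and variance of SELU activations converge to a fixed point near $(0,1)$.

However, the proof of this result is hard to check. It bounds sixteen derivatives of Jacobian entries, evaluates the largest singular value at billions of grid points, and analyzes the floating-point error. We know of no simpler proof of the full statement. For a related activation function, the corresponding property was examined numerically [9]. Short arguments do exist for *centered* net inputs, where only the one-dimensional variance mapping of Poole et al. [6] remains. In particular, Hayou et al. [4, Lemma 1] obtain a contraction criterion by Gaussian integration by parts. Tsuchida et al. [8] study fixed points of centered kernel recursions through their Jacobian. These results do not cover the interaction of mean and variance caused by unnormalized weights.

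From [5] we keep the use of Banach's theorem and the idea of bounding the image of the domain by monotonicity. The main change is the metric. We use the 2-Wasserstein distance between Gaussians [2] and the one-dimensional case of Gelbrich's inequality [3]. Lipschitz bounds in this metric have been used before for other kinds of layers [7]. For SELUs, the metric reduces the contraction property to a single expectation, which can be bounded pointwise.

## The Fixed Point of Self-Normalizing Neural Networks

**The Mean and Variance Mapping.** The SELU is the function

$$
f(x)=\lambda\begin{cases}x & \text{if } x>0,\\ \alpha(e^x-1) & \text{if } x\le 0.\end{cases}
$$

Consider a unit whose inputs have mean $\mu$ and variance $\nu$, and whose weights have sum $\omega$ and sum of squares $\tau$. As in [5], its net input is modeled by $z=\mu\omega+\sqrt{\nu\tau}\,Z$, where $Z$ is standard normal. For fixed $(\omega,\tau)$, this defines the mapping

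$$
g(\mu,\nu)=\big(\mathrm E f(z),\ \operatorname{Var} f(z)\big).
$$

**Normalized Weights.** Throughout, $\alpha=\alpha_{01}\approx1.67326$ and $\lambda=\lambda_{01}\approx1.05070$. These are the positive parameters for which $g(0,1)=(0,1)$ when $(\omega,\tau)=(0,1)$.

**Unnormalized Weights.** Let $\Omega=[-0.1,0.1]\times[0.8,1.5]$. The following is Theorem 1 of [5], supplemented by an explicit rate in the Euclidean norm.

**Theorem 1 (Stable and Attracting Fixed Points).** *Let $\omega\in[-0.1,0.1]$ and $\tau\in[0.95,1.1]$. Then $g(\Omega)\subseteq\Omega$, and $g$ has exactly one fixed point $u^*=(\mu^*,\nu^*)$ in $\Omega$. It satisfies*

$$
\mu^*\in[-0.03106,\,0.06773],\qquad \nu^*\in[0.80009,\,1.48617],
$$

*and it equals $(0,1)$ if $(\omega,\tau)=(0,1)$. It is stable and attracts all of $\Omega$: for $u\in\Omega$ and $k\ge0$,*

$$
\|g^k(u)-u^*\|\le 2.5\cdot0.96^k\,\|u-u^*\|.
$$

*Proof sketch* (the complete proof is in Section A2). We drive two net inputs by the same $Z$. The $L^2$ distance of the two activations then controls the changes of mean and standard deviation together. Hence $g$ contracts in these coordinates if $\mathrm E[(\omega^2+\tau Z^2)f'(z)^2]$ is uniformly below one, and we bound this expectation by $0.917$. The mean and variance of $f(z)$ both increase with the variance of $z$. Therefore $g(\Omega)\subseteq\Omega$ needs to be checked only at the two extreme values of $\nu\tau$.

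The intuition is as follows. The slope of $f$ reaches about $1.76$ just left of zero, so $f$ itself is far from contracting. But a change of the standard deviation moves $z$ in proportion to $Z$, which is small where $f$ is steepest. For very negative $Z$, the unit saturates. A change of the mean is damped by the factor $\omega$.

## Conclusion

The fixed point theorem for SNNs follows from one $L^2$ estimate, two curvature bounds, and an evaluation at two variances. The computer-assisted bound on the Euclidean norm of the Jacobian is not needed for any of its assertions.

## Appendix

Section A1 fixes the notation. Section A2 derives Theorem 1 from three lemmata and then proves them. Section A3 supplies the numerical values.

### A1 Background

Put $\beta=\lambda\alpha\approx1.75810$. We use

$$
1<\lambda<\beta,\qquad \lambda^2<1.11,\qquad \beta^2<3.1,\qquad \beta-\lambda<0.43\,\beta .
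$$

We write $f'(x)=\lambda$ for $x>0$ and $f'(x)=\beta e^x$ for $x\le0$. For all real $x$,

$$
0<f'(x)\le\beta\min(1,e^x). \tag{1}
$$

For $z=m+\sqrt v\,Z$, define

$$
M(m,v)=\mathrm E f(z),\qquad Q(m,v)=\mathrm E f(z)^2,\qquad V=Q-M^2 .
$$

Then $g(\mu,\nu)=(M,V)(\mu\omega,\nu\tau)$. Under the assumptions of Theorem 1, which hold from now on, the point $(m,v)=(\mu\omega,\nu\tau)$ lies in

$$
R=[-0.01,0.01]\times[0.76,1.65].
$$

Subscripts $m$ and $v$ denote partial derivatives. The Gaussian density $p$ of $z$ satisfies $p_m=-p'$ and the heat equation $2p_v=p_{mm}$. Since $f$ grows at most linearly, we may differentiate under the integral, which gives

$$
2M_v=M_{mm},\qquad 2Q_v=Q_{mm}. \tag{2}
$$

Finally, we use the metric

$$
d\big((\mu,\nu),(\mu',\nu')\big)=\sqrt{(\mu-\mu')^2+\big(\sqrt\nu-\sqrt{\nu'}\big)^2}.
$$

On $\Omega$ we have $1\le\sqrt\nu+\sqrt{\nu'}\le2.5$, and therefore

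$$
d(u,u')\le\|u-u'\|\le2.5\,d(u,u'). \tag{3}
$$

In particular, $(\Omega,d)$ is complete.

### A2 Proof of the Theorem

#### A2.1 Proof of Theorem 1

Lemma 4 below gives $|M|\le0.07$ and $0.803<V<1.486$ on $R$, so $g(\Omega)\subseteq\Omega$. By Lemma 2, $g$ contracts $d$ by the factor $0.96$. Banach's fixed point theorem yields a unique fixed point $u^*\in\Omega$, with $d(g^k(u),u^*)\le0.96^k\,d(u,u^*)$. Eq. (3) turns this into the stated rate, which implies both stability and attraction.

Since $u^*=g(u^*)$, we have $0.803<\nu^*<1.486$ and $|\mu^*|\le0.07$. Thus $|\mu^*\omega|\le0.007$, and a second application of Lemma 4 gives

$$
-0.0287\le\mu^*\le0.0667 .
$$

Both coordinates therefore lie in the stated intervals. For $(\omega,\tau)=(0,1)$, the point $(0,1)$ is fixed by the choice of $\alpha$ and $\lambda$, so it equals $u^*$. ∎

#### A2.2 Lemma for part 1: Contraction

**Lemma 2 (Contraction in Mean and Standard Deviation).** *For $u_0,u_1\in\Omega$,*

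$$
d(g(u_0),g(u_1))\le0.96\,d(u_0,u_1).
$$

*Proof.* For $u_i=(\mu_i,\nu_i)$, let $z_i=\mu_i\omega+\sqrt{\nu_i\tau}\,Z$ with a common $Z$, and let $y_i=f(z_i)$. The standard deviation is a seminorm, so

$$
d(g(u_0),g(u_1))^2\le\big(\mathrm E(y_1-y_0)\big)^2+\operatorname{Var}(y_1-y_0)=\mathrm E\big[(y_1-y_0)^2\big].
$$

This is the inequality of [3] in dimension one. Put $z_t=(1-t)z_0+tz_1$. Then

$$
y_1-y_0=(z_1-z_0)\int_0^1f'(z_t)\,dt,\qquad (z_1-z_0)^2\le(\omega^2+\tau Z^2)\,d(u_0,u_1)^2,
$$

where the second relation is the Cauchy–Schwarz inequality in $\mathbb R^2$. Jensen's inequality in $t$ now gives

$$
d(g(u_0),g(u_1))^2\le d(u_0,u_1)^2\int_0^1\mathrm E\big[(\omega^2+\tau Z^2)f'(z_t)^2\big]\,dt. \tag{4}
$$

Fix $t$. We have $z_t=m+\sqrt{\nu\tau}\,Z$ for some $|m|\le0.01$ and $\nu\ge0.8$. Put $x=\sqrt{\nu\tau}\,|Z|$ and

$$
T=\tau Z^2f'(z_t)^2=x^2f'(z_t)^2/\nu .
$$

We bound $T$ in three cases.

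- If $Z<0$, then Eq. (1) and $xe^{-x}\le1/e$ give $T\le\beta^2e^{2m}(xe^{-x})^2/\nu\le3.1\,e^{-1.98}/0.8<0.55$.
- If $Z\ge0$ and $z_t>0$, then $T=\tau\lambda^2Z^2\le1.221\,Z^2$.
- If $Z\ge0$ and $z_t\le0$, then $x\le|m|$, so $T\le\beta^2m^2/\nu<0.001$.

Moreover, $\omega^2f'(z_t)^2\le0.031$. Each sign of $Z$ has probability $1/2$, and $\mathrm E[Z^2;\,Z\ge0]=1/2$. Hence the expectation in Eq. (4) is at most

$$
0.031+\tfrac12(0.55+1.221+0.001)=0.917<0.96^2. \qquad ∎
$$

#### A2.3 Lemmata for part 2: Invariance of the domain

**Lemma 3 (Curvature of the Moments).** *On $R$ we have $0<M_{mm}<2$ and $0.4<Q_{mm}<7$.*

*Proof.* We integrate by parts twice. Since $f'$ jumps by $\lambda-\beta$ at zero,

$$
M_{mm}=\beta\int_0^\infty e^{-x}p(-x)\,dx-(\beta-\lambda)\,p(0).
$$

This is at most $\beta<2$. For $0\le x\le1$, we have $p(-x)/p(0)=e^{-x(x+2m)/(2v)}\ge e^{-x}$. The integral is therefore at least $p(0)(1-e^{-2})/2>0.43\,p(0)$, which proves $M_{mm}>0$.

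The function $(f^2)'=2ff'$ has no jump, because $f(0)=0$. Thus $Q_{mm}=\mathrm E[(f^2)''(z)]$, where

$$
(f^2)''(x)=\begin{cases}2\lambda^2\in(2,7) & \text{if } x>0,\\ 2\beta^2(2e^{2x}-e^x)\in[-\beta^2/4,\,2\beta^2]\subset(-1,7) & \text{if } x<0.\end{cases}
$$

Since $\mathrm P(z>0)\ge\frac12-|m|/\sqrt{2\pi v}>0.49$, we obtain $7>Q_{mm}>2\cdot0.49-0.51>0.4$. ∎

**Lemma 4 (Range of Mean and Variance).** *On $R$ we have*

$$
-0.021-1.1|m|\le M\le0.059+1.1|m|,\qquad 0.803<V<1.486 .
$$

*Proof.* We start at $m=0$. Let

$$
c(v)=\mathrm E[\sqrt v\,Z;\,Z>0]=\sqrt{v/(2\pi)},\qquad H(v)=\mathrm E\big[e^{\sqrt vZ};\,Z<0\big].
$$

We have $M_m=\mathrm Ef'(z)$ and $Q_m=2\,\mathrm E[f(z)f'(z)]$. Splitting each expectation at zero gives the following formulas. The enclosures follow by inserting the values from Section A3.

| At $m=0$ | Formula | $v=0.76$ | $v=1.65$ |
|---|---|---|---|
| $M$ | $\lambda c(v)+\beta\big(H(v)-\frac12\big)$ | $[-0.021,-0.020]$ | $[0.058,0.059]$ |
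| $M_m$ | $\frac12\lambda+\beta H(v)$ | $[1.01,1.02]$ | $[0.92,0.93]$ |
| $Q$ | $\frac12\lambda^2v+\beta^2\big(H(4v)-2H(v)+\frac12\big)$ | $[0.806,0.807]$ | $[1.480,1.481]$ |
| $Q_m$ | $2\lambda^2c(v)+2\beta^2\big(H(4v)-H(v)\big)$ | $[0.18,0.19]$ | $[0.58,0.59]$ |

*The mean.* At these two values of $v$, Taylor's theorem and Lemma 3 give

$$
|M(m,v)-M(0,v)|\le1.02|m|+m^2\le1.1|m|. \tag{5}
$$

By Eq. (2) and Lemma 3, $M$ increases in $v$. This proves the bounds on $M$, and in particular $|M|\le0.07$ on $R$.

*The variance.* $V$ also increases in $v$, because

$$
2V_v=Q_{mm}-2MM_{mm}>0.4-2\cdot0.07\cdot2>0 .
$$

Eq. (5) gives $|M(m,0.76)|\le0.032$ and $M(m,1.65)\ge0.047$. We apply Taylor's theorem to $Q$, using $0<Q_{mm}<7$ and $|m|\le0.01$, and conclude that

$$
\begin{aligned}
V(m,v)&\ge V(m,0.76)\ge0.806-0.0019-0.032^2>0.803,\\
V(m,v)&\le V(m,1.65)\le1.481+0.0059+0.00035-0.047^2<1.486. \qquad ∎
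\end{aligned}
$$

### A3 Numerical values

The proof uses four values of $H$, and two more determine $\alpha$ and $\lambda$. Since $H(v)=\frac12e^{v/2}\operatorname{erfc}(\sqrt{v/2})$, they can be obtained from standard tables [1]. They can also be computed directly.

Integration by parts shows that $h(t)=H(t^2)$ satisfies $h'=th-1/\sqrt{2\pi}$ for $t\ge0$, with $h(0)=\frac12$. Solving by power series gives the classical expansion

$$
H(v)=\tfrac12e^{v/2}-c(v)S(v),\qquad S(v)=\sum_{k\ge0}\frac{v^k}{1\cdot3\cdots(2k+1)} .
$$

For $v\le6.6$, the term with $k=20$ is below $2\cdot10^{-9}$, and each later term is less than half its predecessor. Twenty terms therefore suffice for the following rounded values.

| $v$ | $\frac12e^{v/2}$ | $c(v)$ | $S(v)$ | $H(v)$ |
|---|---|---|---|---|
| 0.76 | 0.7311423 | 0.3477898 | 1.2963997 | 0.280268 |
| 3.04 | 2.2861126 | 0.6955796 | 3.0196372 | 0.185714 |
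| 1.65 | 1.1409404 | 0.5124506 | 1.7834695 | 0.227000 |
| 6.6 | 13.5563195 | 1.0249013 | 13.0920647 | 0.138246 |
| 1 | 0.8243606 | 0.3989423 | 1.4106861 | 0.2615783 |
| 4 | 3.6945280 | 0.7978846 | 4.4197196 | 0.1681020 |

By the formulas in the proof of Lemma 4, the defining equations $M(0,1)=0$ and $Q(0,1)=1$ read

$$
\alpha=\frac{c(1)}{\frac12-H(1)},\qquad \lambda^{-2}=\tfrac12+\alpha^2\big(H(4)-2H(1)+\tfrac12\big).
$$

They give $\lambda=1.05070$ and $\beta=1.75810$, each to within $10^{-5}$. An accuracy of $10^{-5}$ in $\lambda$, $\beta$, $c$, and $H$ suffices for all eight enclosures in Lemma 4. To four decimals, $(M,M_m,Q,Q_m)$ at $m=0$ equals

$$
\begin{aligned}
(-0.0209,\ 1.0181,\ 0.8064,\ 0.1834)&\quad\text{for } v=0.76,\\
(0.0585,\ 0.9244,\ 1.4803,\ 0.5828)&\quad\text{for } v=1.65.
\end{aligned}
$$

### A4 References

[1] Abramowitz, M. and Stegun, I. A. (1964). *Handbook of Mathematical Functions*. National Bureau of Standards.

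[2] Dowson, D. C. and Landau, B. V. (1982). The Fréchet distance between multivariate normal distributions. *Journal of Multivariate Analysis*, 12:450–455.

[3] Gelbrich, M. (1990). On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. *Mathematische Nachrichten*, 147:185–203.

[4] Hayou, S., Doucet, A., and Rousseau, J. (2019). On the impact of the activation function on deep neural networks training. In *International Conference on Machine Learning*. arXiv:1902.06853.

[5] Klambauer, G., Unterthiner, T., Mayr, A., and Hochreiter, S. (2017). Self-normalizing neural networks. In *Advances in Neural Information Processing Systems 30*, pages 971–980. arXiv:1706.02515.

[6] Poole, B., Lahiri, S., Raghu, M., Sohl-Dickstein, J., and Ganguli, S. (2016). Exponential expressivity in deep neural networks through transient chaos. In *Advances in Neural Information Processing Systems 29*.

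[7] Popescu, S. G., Sharp, D. J., Cole, J. H., Kamnitsas, K., and Glocker, B. (2021). Distributional Gaussian process layers for outlier detection in image segmentation. arXiv:2104.13756.

[8] Tsuchida, R., Pearce, T., van der Heide, C., Roosta, F., and Gallagher, M. (2021). Avoiding kernel fixed points: Computing with ELU and GELU infinite networks. In *AAAI Conference on Artificial Intelligence*. arXiv:2002.08517.

[9] Zhang, G. and Li, H. (2018). Effectiveness of scaled exponentially-regularized linear units (SERLUs). arXiv:1807.10117.
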